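# TURNPIKE THEOREMS FOR INTEGER PROGRAMS WITH RANDOM YIELDS: THE SPECTRUM OF GAP EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dynamic programming formulation of an integer program is studied when the activity vectors are random. There are finitely many activities, each with a positive cost and a finitely supported yield, and any shortage or surplus can be corrected at a price. As the requirements move out along a ray $T\beta$, the optimal expected cost exceeds the linear programming value by a gap. We determine all possible growth exponents of this gap. With five or more rows they form exactly the set

$$[0,\tfrac18]\cup\{\tfrac14,\tfrac12\}.$$

With at most four rows, only $0$, $\frac14$ and $\frac12$ can occur. A finite sequence of linear programs decides whether the gap has order $T^{1/2}$, has order $T^{1/4}$, or is $O(T^{1/8})$. In the last case the exponent can depend on correlations in the yields, and it can be transcendental for rational data. We also show that, deep inside the cone of a dual nondegenerate basis, the gap approaches a function on a finite group. The last section draws consequences for shadow prices.

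## INTRODUCTION

Our aim is to find out how far the cost of an integer program with random activities can depart from its linear programming (LP) estimate.

There are finitely many activities $j$. One use of activity $j$ costs $c_j>0$ and produces a random yield $\xi_j\in\mathbb Z^m$, with finite support and mean $a_j$. Different uses are independent. We assume throughout that the list contains the $2m$ *unit activities*, whose yields are $\pm e_i$ with certainty.

A policy selects activities one at a time. It sees the earlier yields, may randomize, and must finish with total yield $b$. The least expected cost satisfies

$$F(0)=0,\qquad F(b)=\min_j\{c_j+\mathbb E F(b-\xi_j)\}\quad(b\ne0), \tag{1}$$

and it is optimal always to choose a minimizing $j$ [3]. The LP estimate and the *gap* are

$$L(b)=\min\Big\{\sum_j c_jx_j:\ \sum_j x_ja_j=b,\ x\ge0\Big\},\qquad C(b)=F(b)-L(b). \tag{2}$$

For a real direction $\beta\ne0$ and positive integers $T$, put

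$$g(T)=C(\lfloor T\beta\rfloor),\qquad \gamma=\limsup_{T\to\infty}\frac{\log(1+g(T))}{\log T}.$$

We call $\gamma$ the *gap exponent*.

For deterministic yields, (1) is the recursion of Shapiro [1]. Starting from Gomory's theorem [2], he separated an integer program into a steady-state part and a transient part, and asked how accurate the LP shadow prices are. In that setting the gap is bounded. Turnpike questions for random yields in one row were studied in [4] and [5].

For several rows, the closest results come from revenue management and related allocation models. There the corresponding gap is $O(\sqrt T)$ [6]. It is bounded under nondegeneracy assumptions [7], [8], and can have order $\sqrt T$ without them [9], [10]. The same two rates appear in stochastic bin packing [12]. Constant regret theorems such as those of [10] and [11] bound a different quantity, the loss of a heuristic relative to an optimal policy. Intermediate powers of $T$ are known for regret against hindsight when the data have continuous distributions [13], [14]. We know of no earlier classification of gap exponents for (1), nor of an earlier example with exponent strictly between $0$ and $\frac12$.

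Some notation is needed. The letters $K$ and $\kappa$ denote positive constants which may depend on the activities and on $\beta$, and may change from line to line. The relation $\asymp$ means two-sided bounds with such constants, for all large $T$ when functions of $T$ are compared.

Consider a policy of finite expected cost. Let $N_j$ count its uses of activity $j$, and let $M$ be the sum of its centered yields. Since costs are positive, the number of steps has finite mean. Hence

$$b=\sum_jN_ja_j+M,\qquad \mathbb EM=0,\qquad \mathbb E|M|^2\le K\,\mathbb E\sum_jN_j. \tag{3}$$

Let $\pi$ be a price vector whose reduced costs $\bar c_j=c_j-\pi a_j$ are all nonnegative. Such vectors form a bounded set because of the unit activities. By (3),

$$\text{expected cost}=\pi b+\mathbb E\sum_j\bar c_jN_j. \tag{4}$$

The unit activities also make $F$ and $L$ Lipschitz. In particular, an optimal policy takes at most $K|b|$ steps on average.

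Suppose $v=\sum x_ja_j$, where $x\ge0$ is supported on activities of zero reduced cost. A *batch for $v$* uses each activity $\lfloor x_j\rfloor$ times. It has at most $K|v|$ steps, since $\sum c_jx_j=\pi v$. Its *error* $Z$, which is $v$ minus the yield, therefore satisfies

$$\mathbb E|Z|^2\le K(1+|v|),\qquad \mathbb E|Z|^4\le K(1+|v|)^2. \tag{5}$$

**LEMMA 1:** For every $b\in\mathbb Z^m$, $\ 0\le C(b)\le K\sqrt{|b|}$.

**Proof:** Apply (4) with optimal prices for $b$. For the upper bound, run the batch given by an optimal LP solution and correct its error with unit activities. ∎

The next lemma is a form of Burkholder's weak type inequality [15].

**LEMMA 2:** Let a vector martingale start at $0$, have bounded increments, and stop at a time of finite mean with value $M$. Let $\nu$ count certain steps, each designated before it is taken, whose increments have conditional second moment at least $\kappa$. Then

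$$\Pr(\nu\ge t)\le K\,\mathbb E|M|/\sqrt t\qquad(t>0).$$

**Proof:** We may assume $t\ge1$. Let $\sigma$ be the first time the norm reaches $\sqrt t$, or the final time if it never does. Let $\nu_\sigma$ be the count at that time. Then $\mathbb E|M_\sigma|\le\mathbb E|M|$, and

$$\kappa\,\mathbb E\nu_\sigma\le\mathbb E|M_\sigma|^2\le(\sqrt t+K)\,\mathbb E|M|.$$

If $\nu\ge t$, then $\nu_\sigma\ge t$ or $|M_\sigma|\ge\sqrt t$. Apply Markov's inequality to both events. ∎

## TURNPIKE THEOREMS

We begin with the steady state. Let $B$ be a basis of mean vectors which is *dual nondegenerate*: for $\pi=c_BB^{-1}$, every nonbasic reduced cost is positive. Put

$$\mu(b)=\min_i(B^{-1}b)_i,\qquad \mathcal K_B=\{b\in\mathbb Z^m:\mu(b)\ge0\}.$$

Let $\Lambda$ be the lattice generated by all possible yields of the basic activities. It has full rank, so $\mathbb Z^m/\Lambda$ is finite. For deterministic yields this is Gomory's group.

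**TURNPIKE THEOREM 1:** If $B$ is dual nondegenerate, there is a function $G$ on $\mathbb Z^m/\Lambda$ such that, for all nonzero $b\in\mathcal K_B$,

$$|F(b)-\pi b-G(b)|\le K\sqrt{|b|}\,\exp\big(-\kappa\,\mu(b)^2/|b|\big).$$

**Proof:** Write $\mu=\mu(b)$ and $C_\pi(b)=F(b)-\pi b$. We first show that the optimal policy given by (1) satisfies

$$\Pr\Big(\min_{i\text{ basic}}N_i\le\mu/2\Big)\le Ke^{-\kappa\mu^2/|b|}. \tag{6}$$

The cost incurred so far plus $F$ of the remaining requirement is a martingale with bounded increments. So is the sum of centered yields. Freeze both at termination, and apply Azuma's inequality at time $\lceil(F(b)+|b|)/\min c_j\rceil$. For $0<u\le|b|$, both have moved by less than $u$, except with probability $Ke^{-\kappa u^2/|b|}$.

Outside this exceptional event the policy has terminated, and $\sum\bar c_jN_j\le C(b)+Ku$. By lemma 1, each nonbasic count is at most $K(\sqrt{|b|}+u)$. By (3), each basic count is then at least $\mu-K(\sqrt{|b|}+u)$. Taking $u$ to be a small multiple of $\mu$ proves (6) when $\mu$ exceeds a large multiple of $\sqrt{|b|}$. Otherwise (6) holds by enlarging $K$.

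Next fix $\lambda\in\Lambda$. We claim, with constants depending on $\lambda$, that

$$C_\pi(b+\lambda)\le C_\pi(b)+Ke^{-\kappa\mu^2/|b|}. \tag{7}$$

The argument is a coupling with compensation, in the spirit of [10]. Realize the optimal policy for $b$ by independent lists of yields, one list for each activity, read in order. A policy for $b+\lambda$ starts with a discrepancy $D=\lambda$ and makes preliminary moves of two kinds, for basic $i$:

- It performs activity $i$, independently of the lists, and subtracts the yield from $D$.
- It simulates the next entry of list $i$, without performing the activity, and adds that entry to $D$.

The mean moves $\pm a_i$ positively span $\mathbb R^m$. Outside a fixed ball, some move therefore decreases $|D|$ in expectation by at least $\kappa$. By Azuma's inequality, the time to enter the ball from a bounded set has an exponential tail. From each point of $\Lambda$ in the ball, some fixed finite sequence of moves reaches $0$ with positive probability. Repeating these trials gives $D=0$ after $\tau$ moves, where $\Pr(\tau>t)\le Ke^{-\kappa t}$.

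Now follow the optimal policy for $b$ from the beginning of its lists, omitting the steps whose entries were simulated. The unread entries are independent of everything seen so far, so they can serve as the actual yields. The final total is $b+\lambda$ plus those simulated entries which were never called for. Remove this excess with unit activities. Basic steps have zero reduced cost, so (4) gives

$$C_\pi(b+\lambda)\le C_\pi(b)+K\,\mathbb E\Big[\tau;\ \min_{i\text{ basic}}N_i<\tau\Big].$$

Now (7) follows from (6), the tail bound for $\tau$, and the Cauchy–Schwarz inequality.

Choose $v\in\Lambda$ with $\mu(v)\ge1$. Applying (7) with $\lambda=\pm v$ gives

$$\sum_{s\ge0}|C_\pi(b+(s+1)v)-C_\pi(b+sv)|\le K\sum_{s\ge0}\exp\Big(-\kappa\frac{(\mu+s)^2}{|b|+s}\Big)\le K\sqrt{|b|}\,e^{-\kappa\mu^2/|b|}.$$

For the last step, the fraction is at least $(\mu^2+s^2)/(2|b|)$ when $s\le|b|$ and at least $(s+|b|)/4$ otherwise, and $\mu\le K|b|$.

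Thus $G(b)=\lim_sC_\pi(b+sv)$ exists for every integer $b$, and the asserted bound holds on $\mathcal K_B$. Applying (7) at $b+sv$ and letting $s\to\infty$ gives $G(b+\lambda)\le G(b)$ for all $\lambda\in\Lambda$. Hence $G$ is constant on cosets. ∎

We turn to arbitrary directions $\beta$, with no nondegeneracy assumption. For a set $S$ of activities, let $\operatorname{cone}(S)$ and $V(S)$ be the cone and the subspace generated by their means. Define two subsets of $S$:

- $\operatorname{core}(S)$ consists of the $j$ having $x_j>0$ in some representation $\beta=\sum_{i\in S}x_ia_i$ with $x\ge0$. It is empty exactly when $\beta\notin\operatorname{cone}(S)$.
- $\operatorname{quiet}(S)$ consists of the $j\in S$ all of whose possible yields lie in $V(S)$.

Let $S_1$ be the set of activities used in some optimal solution of (2) at $\beta$. Put

$$S_{k+1}=\operatorname{core}(\operatorname{quiet}(S_k)),\qquad V_k=V(S_k),\qquad V_0=\mathbb R^m.$$

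The *depth* $d$ is the largest $k$ with $S_k\ne\emptyset$, or $\infty$ if no $S_k$ is empty. It can be found by finitely many linear programs.

All yields of activities in $S_k$ lie in $V_{k-1}$. If $V_k=V_{k-1}$, then $S_{k+1}=S_k$ and the sequence is constant from there on. Consequently,

$$d<\infty\quad\text{implies}\quad V_0\supsetneq V_1\supsetneq\dots\supsetneq V_d\ne\{0\}. \tag{8}$$

**TURNPIKE THEOREM 2:** For every problem (1) and every direction $\beta\ne0$:

(i) if $d=1$, then $g(T)\asymp T^{1/2}$;

(ii) if $d=2$, then $g(T)\asymp T^{1/4}$;

(iii) if $3\le d<\infty$, then $g(T)\le KT^{2^{-d}}\le KT^{1/8}$;

(iv) if $d=\infty$, then $g$ is bounded.

The sets $S_k$ form a hierarchy of turnpikes. The policy behind the upper bounds travels on $S_d$ until the remaining distance is comparable to the accumulated error. It then changes to $S_{d-1}$, and so on. The definition of depth resembles facial reduction in semidefinite programming, where exponents $2^{-d}$ appear in Sturm's error bounds [16].

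If the LP solution at $\beta$ is unique, the means in $S_1$ are linearly independent, and $d$ is $1$ or $\infty$. This accounts for the two familiar rates.

The bound in (iii) is not always attained. Our main result describes what happens instead.

**TURNPIKE THEOREM 3:** The set of gap exponents, over all problems (1) with $m$ rows and all directions, is

$$\begin{array}{ll}
\{0\}&\text{if }m=1,\\[2pt]
\{0,\frac12\}&\text{if }m=2,\\[2pt]
\{0,\frac14,\frac12\}&\text{if }m=3\text{ or }4,\\[2pt]
[0,\frac18]\cup\{\frac14,\frac12\}&\text{if }m\ge5.
\end{array}$$

Each positive $\gamma$ in the list is attained by a problem with $g(T)\asymp T^\gamma$. For $m\ge5$, there are problems with rational costs, probabilities and direction whose exponent is transcendental.

Theorem 3 is proved in the next section. Both theorems require some preliminary results.

By strict complementarity, fix optimal prices $\pi$ for $\beta$ such that $\bar c_j=0$ exactly when $j\in S_1$. Since $L$ is Lipschitz, (4) shows that $g(T)$ is within $K$ of the least expected reduced cost for $b=\lfloor T\beta\rfloor$.

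Each nonempty $S_k$ represents $\beta$ with strictly positive coefficients. So there is an $\eta$ with $0<\eta\le|\beta|/2$ such that, for all these sets,

$$s\beta+z\in\operatorname{cone}(S_k)\qquad\text{whenever } z\in V_k,\ |z|\le\eta s. \tag{9}$$

**LEMMA 3:**

(a) If $S_k\neq\emptyset$, then $g(T)=O(T^{2^{-k}})$.

(b) If $d=\infty$, then $g$ is bounded.

(c) If $d=3$ and $\dim V_1=\dim V_2+1$, then $g(T)=O(\log T)$.

**Proof:** We keep a real vector $X$ of remaining requirements, initially $T\beta$, and use only activities in $S_1$. We may also *write off* a vector, that is, subtract it from $X$. When $X=0$, the true remainder is supplied by unit activities. Thus $g(T)$ is at most $K$ plus $K$ times the expected total length written off.

(a) Let

$$U_k=\{s(\beta+z):\ s\ge0,\ z\in V_k,\ |z|\le2^{-k}\eta\}.$$

We show how to pass from a point of $U_k$ with parameter $s>0$ to a point of $U_{k-1}$ with expected parameter at most $K(1+\sqrt s)$.

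By (9), write $X=\sum_{j\in S_k}x_ja_j$ with $x\ge0$. The sum $n=\sum x_j$ lies between $\kappa s$ and $Ks$. Choose activities independently with probabilities $x_j/n$. After $t$ steps the remaining vector is

$$s_t(\beta+z)-M_t,\qquad s_t=s(1-t/n),$$

where $M_t$ is a martingale in $V_{k-1}$ with bounded increments.

Let $K_0$ bound the one-step change of $2^{-k}\eta s_t-|M_t|$, and stop as soon as this quantity is at most $K_0$. At the stopping time $\tau$ it is still nonnegative. So $\tau\le n$, the remaining vector lies in $U_{k-1}$, and

$$\mathbb Es_\tau\le K(1+\mathbb E|M_\tau|)\le K(1+\sqrt s).$$

After $k$ such passages, Jensen's inequality gives $\mathbb E|X|\le KT^{2^{-k}}$. Write off $X$.

(b) The sets $S_k$ stabilize at a nonempty $S$ with $\operatorname{quiet}(S)=S$. Work in rounds indexed by $s=T,T/2,T/4,\dots$, each beginning at $X=s\beta+z$ with $z\in V(S)$. If $s\le1$ or $|z|>\eta s/2$, write off $X$. Otherwise run a batch from $S$ for $(s/2)\beta+z$. Its error is the next $z$.

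By (5), the expected write-off in a round with $s>1$ is at most $K\,\mathbb E|z|^4/s^3\le K/s$. These bounds have a bounded sum, and the last round contributes at most $K$.

(c) Let $f\in V_1$ be a unit vector orthogonal to $V_2$. Use the same rounds, now with $z\in V_2$. Fix a small $\epsilon$ and a large $s_0$. If $s\le s_0$ or $|z|>\epsilon s$, write off $X$. Otherwise proceed as follows.

1. Run a batch from $S_2$ for $z+(|z|/\eta)\beta$.
2. Choose activities from a fixed mixture which gives positive weight to all of $S_2$ and whose mean yield is a positive multiple of $\beta$. Stop after $\lceil\epsilon s\rceil$ steps, or as soon as $y=f\cdot X$ satisfies $|y|\le K_0$, where $K_0$ bounds a step of $y$.
3. Run a batch from $S_1$ for $yf+(|y|/\eta)\beta$, and write off its error.
4. Now $X=s'\beta+z'$, where $z'$ is the projection on $V_2$ of the errors in steps 1 and 2. Run a batch from $S_3$ for $(s'-s/2)\beta$.

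Step 4 is possible because $s'\ge s-K(1+\epsilon s)$, with $K$ independent of $\epsilon$, and this is at least $s/2$ for suitable $\epsilon$ and $s_0$. The next $z$ lies in $V_2$ and has $\mathbb E|z|^2\le Ks$. Hence the expected write-off at the start of any round is at most $K$.

Let $y_0$ and $y_1$ be the values of $y$ before and after step 2. By (5), $\mathbb E|y_0|\le Ks^{1/4}$. During step 2, $y$ is a martingale which does not change sign. Its steps have positive variance, since $\operatorname{quiet}(S_2)\ne S_2$. Given $y_0$, we therefore have $\mathbb E|y_1|=|y_0|$, and lemma 2 gives $\Pr(|y_1|>K_0)\le K|y_0|/\sqrt s$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{|y_1|}\le K+Ks^{-1/4}\,\mathbb E|y_0|\le K.$$

So step 3 writes off at most $K$ on average. There are $O(\log T)$ rounds. ∎

**LEMMA 4:** Let $Q$ be a set of activities with $S=\operatorname{core}(Q)\ne\emptyset$ and $\beta\notin\operatorname{cone}(\operatorname{quiet}(S))$. Let $\nu$ count the steps outside $Q$ in an optimal policy for $b=\lfloor T\beta\rfloor$. Then, for large $T$,

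$$\Pr(\nu\ge\kappa\sqrt T)\ge\kappa.$$

**Proof:** Let $P$ be the orthogonal projection on $V(S)^\perp$. The activities of $S$ are exactly those of $Q$ whose means lie in the smallest face of $\operatorname{cone}(Q)$ containing $\beta$. So there is a linear functional $\phi$ which vanishes on $V(S)$ and is positive on the means in $Q\setminus S$. Scale it so that $\phi a_j\ge|Pa_j|$ for all $j\in Q$. Both $Pb$ and $\phi b$ are bounded, so (3) gives

$$Z:=|PM|+\phi M\le K(1+\nu),\qquad \mathbb EZ=\mathbb E|PM|,\qquad \mathbb EZ^2\le KT. \tag{10}$$

By Farkas' lemma there is a functional $\psi$ with $\psi\beta=1$ which is nonpositive on the means in $\operatorname{quiet}(S)$. Subtracting a multiple of $\phi$ makes it nonpositive on $Q\setminus S$ as well. Let $\nu'$ count the steps in $S\setminus\operatorname{quiet}(S)$. Applying $\psi$ to (3) gives

$$T\le K(1+\nu+\nu')+\psi M.$$

By Chebyshev's inequality, $\nu+\nu'\ge2\kappa T$ with probability at least $2/3$.

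If $\Pr(\nu\ge\kappa T)\ge1/3$, we are done. Otherwise $\Pr(\nu'\ge\kappa T)\ge1/3$. Every step counted by $\nu'$ has positive variance after projection by $P$, so lemma 2 gives $\mathbb E|PM|\ge\kappa\sqrt T$. By (10) and the Paley–Zygmund inequality, $Z\ge\kappa\sqrt T$ with probability at least $\kappa$. The first inequality in (10) finishes the proof. ∎

**Proof of Theorem 2:** Lemma 3 gives all the upper bounds. Let $\nu_0$ count the steps outside $S_1$ in an optimal policy, so that $\mathbb E\nu_0\le K(1+g(T))$.

If $d=1$, lemma 4 with $Q=S_1$ gives $\mathbb E\nu_0\ge\kappa\sqrt T$. This proves (i).

If $d=2$, apply lemma 4 with $Q=\operatorname{quiet}(S_1)$. The upper bound shows that $\mathbb E\nu_0=O(T^{1/4})$, so $\nu_0/\sqrt T\to0$ in probability. Hence, with probability at least $\kappa$, at least $\kappa\sqrt T$ steps lie in $S_1\setminus Q$. Let $P$ be the projection on $V_1^\perp$. Lemma 2 gives $\mathbb E|PM|\ge\kappa T^{1/4}$, while (3) gives $|PM|\le K(1+\nu_0)$. This proves (ii). ∎

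## A CONTINUUM OF EXPONENTS

Fix $0<\alpha<1$ and put

$$\rho=\cos(\alpha\cdot180^\circ),\qquad p=\frac1{1+\alpha},\qquad \gamma_\alpha=\frac{1-p}{4}=\frac{\alpha}{4(1+\alpha)}. \tag{11}$$

Then $\frac12<p<1$, and $\gamma_\alpha$ ranges over $(0,\frac18)$. Let $\varepsilon$ be a fair random sign. Let $\zeta=(\zeta_1,\zeta_2)$ be a pair of fair random signs with $\mathbb E\zeta_1\zeta_2=\rho$.

The problem $\mathcal P_\alpha$ has five rows, called time, $x$, $y_1$, $y_2$ and $z$. Its unit activities cost $2$. It has six *main activities*, each of cost $1$:

| Type | Yield |
|---|---|
| I | $(1;\ \varepsilon,0,0,0)$ |
| II (two activities) | $(1;\ 1,\zeta_1,\zeta_2,0)$ and $(1;\ -1,\zeta_1,\zeta_2,0)$ |
| III | $(1;\ 0,1,1,\varepsilon)$ |
| IV (two activities) | $(1;\ 0,-1,0,0)$ and $(1;\ 0,0,-1,0)$ |

Take $\beta=\pi=(1;0,0,0,0)$, so that $L(T\beta)=T$. Then $S_1$ consists of all main activities, $S_2$ of types I and II, and $S_3$ of type I. The depth is $3$. Neither the means nor the supports depend on $\alpha$.

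The mechanism is as follows. Type I creates an error of order $T^{1/2}$ in $x$. Correcting it with type II creates an error of order $T^{1/4}$ in $y=(y_1,y_2)$. If $y\ge0$, type IV removes this error at no reduced cost. Otherwise type III can be used, at a cost of order $T^{1/8}$ in $z$. It is better, however, to gamble on further steps of type II in the hope that $y$ wanders into the quadrant.

The number $p$ is the classical exponent for survival in a wedge [17], [18], and lemma 6 uses a standard Lyapunov construction [19]. Unusual exponents caused by control of variance also occur in [20]. We prove all the estimates we need.

For a sequence of main activities, let $u_t$ be the total yield in the last four rows after $t$ steps. Let $W(T)$ be the least value of $\mathbb E\|u_T\|_1$ over adaptive sequences of exactly $T$ main activities.

**LEMMA 5:** In $\mathcal P_\alpha$, $\ W(T)/4\le g(T)\le2W(T)$.

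**Proof:** For the upper bound, correct $u_T$ with unit activities.

Conversely, let an optimal policy take $\nu$ unit steps. Each has reduced cost at least $1$, so $\mathbb E\nu\le g(T)$. Simulate these steps without performing them. The number of main steps is within $\nu$ of $T$, and their total yield in the last four rows has $1$-norm at most $\nu$. Truncating or extending to $T$ steps changes this norm by at most $3\nu$. ∎

Let $\delta(y)=\max(0,-y_1,-y_2)$, and let $\Sigma$ be the covariance matrix of $\zeta$. The map $\Sigma^{-1/2}$ sends the nonnegative quadrant to a wedge whose angle has cosine $-\rho$. Use polar coordinates $(r,\vartheta)$ for $\Sigma^{-1/2}y$ in which the region $\delta>0$ becomes $0<\vartheta<(1+\alpha)180^\circ$. On this region put

$$h(y)=r^p\sin(p\vartheta).$$

The distance to the wedge is comparable to both $\delta$ and $r\sin(p\vartheta)$. Hence $h\asymp r^{p-1}\delta$, and

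$$h\le K\delta^p,\qquad \delta^2\le Kr^{2-p}h. \tag{12}$$

Call a function $f$ *subharmonic at $y$* if $\mathbb Ef(y+\zeta)\ge f(y)$, and *superharmonic* if the reverse inequality holds.

**LEMMA 6:** Let $q=(p-1)/2$. There is an integer $\ell\ge2$ such that $h-r^q$ is superharmonic wherever $\delta>\ell$. There is also a function $H$, subharmonic on all of $\mathbb Z^2$, such that $0\le H\le K\delta^p$ everywhere and $H\ge h-K$ where $\delta>0$.

**Proof:** In the transformed coordinates the steps have mean zero and identity covariance. Also $\Delta h=0$ and $\Delta r^q=q^2r^{q-2}$. For $f=h\pm r^q$ and large $\delta$, Taylor's formula gives

$$\mathbb Ef(y+\zeta)-f(y)=\pm\tfrac12q^2r^{q-2}+O(r^{p-3}).$$

Since $q>p-1$ and $r\ge\kappa\delta$, the first term dominates when $\delta$ exceeds a suitable $\ell$.

As $q<0$, the function $r^q$ is bounded on nonzero lattice points. Define $H=\max(0,h+r^q-K_0)$ where $\delta>0$, and $H=0$ elsewhere. By (12), we can choose $K_0$ so that $H=0$ where $\delta\le\ell$ and $H\le h$ where $\delta>0$. Where $H>0$ the displayed estimate shows that $H$ is subharmonic. Where $H=0$ this is trivial. ∎

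**LEMMA 7:** In $\mathcal P_\alpha$, $\ g(T)\le KT^{\gamma_\alpha}$.

**Proof:** Let $T\ge4$ and $R=\sqrt T$. Start a walk with steps $\zeta$ at $y\in\mathbb Z^2$. Stop it at the first time $\tau$ at which $\delta\le\ell$, or $r\ge R$, or $\lfloor T/4\rfloor$ steps have been taken. We claim that its final position $Y$ satisfies

$$\mathbb E\sqrt{\delta(Y)}\le K+K(1+|y|^p)R^{1/2-p}. \tag{13}$$

If $\tau=0$, this holds because $p>\frac12$. Otherwise $\delta(Y)\ge\ell$ and $r(Y)\le KR$, and lemma 6 gives $\mathbb Eh(Y)\le K(1+|y|^p)$.

The function $\min(y_1,0)^2+\min(y_2,0)^2$ increases in expectation by at least $1$ at each step before $\tau$. Thus, by (12),

$$\mathbb E\tau\le2\,\mathbb E\delta(Y)^2\le K(1+|y|^p)R^{2-p}.$$

The same bound holds for $\mathbb Er(Y)^2=r(y)^2+2\mathbb E\tau$. If $\delta(Y)>\ell$, then $r(Y)\ge R$ or $\tau=\lfloor T/4\rfloor$. By Markov's inequality this has probability at most $K(1+|y|^p)R^{-p}$. Since $\delta(Y)\le KR$, (13) follows.

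Now use the following round, in which $x,y,z$ denote accumulated yields.

1. Take $\lceil T/2\rceil$ steps of type I, reaching $x=x_0$.
2. Take $|x_0|$ steps of type II to make $x=0$. Now $\mathbb E|y|^2=2\mathbb E|x_0|\le2\sqrt T$, so $\mathbb E|y|^p\le KT^{p/4}$.
3. Alternate the two activities of type II until the stopping rule above applies, reaching $y=Y$.
4. Take $\delta(Y)$ steps of type III. Then use type IV to make $y=0$.
5. Use unit activities to make $x=z=0$ and to remove any time yield in excess of $T$.

Before step 5 we have $|x|\le1$ and, by (13),

$$\mathbb E|z|\le\mathbb E\sqrt{\delta(Y)}\le KT^{p/4+1/4-p/2}=KT^{\gamma_\alpha}.$$

The number of main steps is at most $3T/4+\Theta$, where $\Theta=1+|x_0|+K|Y|$ and $\mathbb E\Theta^2\le KT$. The excess over $T$ is at most $\Theta^2/T$, which has bounded mean.

The round therefore has expected reduced cost at most $KT^{\gamma_\alpha}$. It leaves a requirement $T'\beta$ with $0\le T'\le T/2$. Hence, with $g(0)=0$,

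$$g(T)\le KT^{\gamma_\alpha}+\max_{T'\le T/2}g(T').$$

Summing a geometric series proves the lemma. ∎

**LEMMA 8:** In $\mathcal P_\alpha$, $\ W(T)\ge\kappa T^{\gamma_\alpha}$ for large $T$.

**Proof:** Fix a policy attaining $w=W(T)$. By lemmas 3 and 5, $w=O(T^{1/8})$. Let $N_{\rm I},\dots,N_{\rm IV}$ count the steps of each type. Let $Y_t$ be the sum of the vectors $\zeta$ obtained in the first $t$ steps.

The $z$ coordinate is a martingale, so lemma 2 gives $\Pr(N_{\rm III}\ge s)\le Kw/\sqrt s$. Type IV only decreases $y$, so $\delta(Y_T)\le N_{\rm III}+\|u_T\|_1$. Since $\delta(Y_T)$ is an integer, it follows that

$$\Pr(\delta(Y_T)\ge s)\le Kw/\sqrt s\qquad(s>0). \tag{14}$$

Next we show that many steps of type II are unavoidable. Generate in advance one list of signs for type I and one list of vectors $\zeta$ for type II. Let $J_k$ be the sum of the first $k$ signs. Put $n=\lfloor\epsilon\sqrt T\rfloor$, where $0<\epsilon<1$ is chosen below.

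Suppose $N_{\rm II}$, $N_{\rm III}$ and $\|u_T\|_1$ are all less than $n$. The $y$ rows give $N_{\rm IV}<6n$, so $T-N_{\rm I}<8n$. The $x$ row gives $|J_{N_{\rm I}}|<2n$. Therefore $|J_T|<10n$. The bound on $w$ shows that $\Pr(N_{\rm III}\ge n)$ and $\Pr(\|u_T\|_1\ge n)$ tend to zero. By the central limit theorem,

$$\limsup_{T\to\infty}\Pr(N_{\rm II}<n)\le8\epsilon.$$

Again by the central limit theorem, for large $n$ the sum of the first $n$ vectors $\zeta$ lies in $\sqrt n\,[-2,-1]^2$ with probability at least some $2\kappa_0>0$, independent of $\epsilon$. On that square $H\ge\kappa n^{p/2}$. Choose $\epsilon=\kappa_0/10$. Let $\sigma_0$ be the time of the $n$th step of type II, or $T$ if there is no such step. Then

$$\mathbb EH(Y_{\sigma_0})\ge\kappa T^{p/4}. \tag{15}$$

Put $R=\lceil4\sqrt T\rceil$. Let $\sigma$ be the first time that $\delta(Y_t)=R$, or $T$ if there is no such time. Since $n<R$, we have $\sigma_0\le\sigma$. The process $H(Y_t)$ is a submartingale, so (15) and lemma 6 give

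$$\mathbb E\delta(Y_\sigma)^p\ge\kappa T^{p/4}. \tag{16}$$

Given the history up to $\sigma$, the second moment of $Y_T-Y_\sigma$ is at most $2T$. Thus $|Y_T-Y_\sigma|\le R/2$ with conditional probability at least $\frac12$. By (14),

$$\Pr(\delta(Y_\sigma)=R)\le2\Pr(\delta(Y_T)\ge R/2)\le Kw/\sqrt R.$$

If $\delta(Y_\sigma)<R$, then $\sigma=T$. Using (14) once more, and $p>\frac12$,

$$\mathbb E\delta(Y_\sigma)^p\le KwR^{p-1/2}+Kw\int_0^Rs^{p-3/2}\,ds\le KwR^{p-1/2}.$$

Comparison with (16) gives $w\ge\kappa T^{(1-p)/4}$. ∎

**Proof of Theorem 3:** Theorem 2 confines every exponent to $[0,\frac18]\cup\{\frac14,\frac12\}$. By (8), a finite depth is at most $m-1$. If $m=4$ and $d=3$, then (8) forces $\dim V_1=3$ and $\dim V_2=2$, so lemma 3(c) gives exponent $0$. Hence no exponent outside the stated lists occurs.

It remains to realize the listed values. An extra row with zero requirement, touched only by its own unit activities, does not change $g$. Deterministic problems have $d=\infty$ and exponent $0$. In the remaining examples, main activities cost $1$, unit activities cost $2$, and $\beta$ is the first unit vector.

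For $m=2$, the single main activity $(1;\varepsilon)$ gives depth $1$. For $m=3$, the main activities $(1;\varepsilon,0)$ and $(1;\pm1,\varepsilon)$ give depth $2$. For $m=5$, lemmas 5, 7 and 8 give every exponent in $(0,\frac18)$.

To obtain $\frac18$, take $\rho=0$. Replace types III and IV by the four activities

$$(1;0,\pm1,0,\varepsilon),\qquad(1;0,0,\pm1,\varepsilon),$$

all now called type III. The depth is still $3$, so $g(T)=O(T^{1/8})$. Lemma 5 holds with the same proof.

In the notation of lemma 8 we now have $|Y_T|\le N_{\rm III}+\|u_T\|_1$. So (14) holds with $|Y_T|$ in place of $\delta(Y_T)$, and

$$\mathbb E|Y_T|^{1/4}\le\int_0^\infty\min(1,Kw/s^2)\,ds\le K\sqrt w.$$

In the plane, $\Delta|y|^{1/4}=\frac1{16}|y|^{-7/4}$, while the third derivatives are $O(|y|^{-11/4})$. As in lemma 6, the function $H=\max(0,|y|^{1/4}-K_0)$ is subharmonic for large $K_0$. The derivation of (15), with this $H$, with $\frac14$ in place of $p$, and with $N_{\rm IV}=0$, gives

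$$\mathbb E|Y_T|^{1/4}\ge\mathbb EH(Y_T)\ge\mathbb EH(Y_{\sigma_0})\ge\kappa T^{1/16}.$$

Hence $w\ge\kappa T^{1/8}$, as required.

Finally, take $\rho=\frac13$ in $\mathcal P_\alpha$, so that all data are rational. The only rational cosines of rational multiples of $180^\circ$ are $0,\pm\frac12,\pm1$, so $\alpha$ is irrational. The algebraic number $\rho+i\sqrt{1-\rho^2}$ is a value of $(-1)^\alpha$. By the Gelfond–Schneider theorem, every value of $(-1)^\alpha$ is transcendental when $\alpha$ is an irrational algebraic number. Therefore $\alpha$ is transcendental, and so is $\gamma_\alpha=0.0703\ldots$. ∎

The same exponents occur in an ordinary stochastic knapsack problem, with no unit activities. Items of chosen types are inserted one at a time, and each reveals its size on insertion. The process ends with the first item that does not fit.

**COROLLARY 1:** For each $\gamma\in(0,\frac18)$, there is such a problem with five resources of capacity $5T$ and six item types, having positive integer sizes of finite support, with the following property. The LP bound on the number of items packed is $T$, and the optimal expected number falls short of it by an amount $\asymp T^\gamma$.

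**Proof:** Choose $\alpha$ with $\gamma_\alpha=\gamma$. To a main yield $(1;\omega)$ associate the size

$$\Big(5+\omega_1,\dots,5+\omega_4,\ 5-\sum_i\omega_i\Big).$$

Its coordinates are positive and sum to $25$. So the LP value is $T$, attained by type I.

Follow a policy attaining $W(T)$. If item $t\le T$ is the first not to fit, then $\|u_t\|_1>5(T-t)$, and hence $\|u_T\|_1>2(T-t)$. The expected shortfall is thus at most $1+W(T)/2$.

Conversely, if a policy packs $N$ items, the five capacity constraints give $\|u_N\|_1\le K(T-N)$. Continuing to $T$ steps gives $W(T)\le K\,\mathbb E(T-N)$. Lemmas 5, 7 and 8 complete the proof. ∎

## SHADOW PRICES FOR RANDOM YIELDS

Theorems 2 and 3 measure the error made in valuing the whole requirements vector at LP prices. Theorem 1 also describes marginal changes.

**COROLLARY 2:** Let $B$ be dual nondegenerate, and let $K_1$ be a sufficiently large constant. As $|b|\to\infty$ subject to $\mu(b)\ge K_1\sqrt{|b|\log|b|}$,

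$$F(b\pm e_i)-F(b)=\pm\pi_i+G(b\pm e_i)-G(b)+o(1).$$

If $\Lambda=\mathbb Z^m$, these differences tend to $\pm\pi_i$, and every optimal immediate decision is eventually a basic activity.

**Proof:** The error in theorem 1 tends to zero at all points within a bounded distance of $b$. This proves the first formula, and also

$$c_j+\mathbb EF(b-\xi_j)-F(b)=\bar c_j+\mathbb EG(b-\xi_j)-G(b)+o(1). \tag{17}$$

If $\Lambda=\mathbb Z^m$, then $G$ is constant. So (17) is eventually positive for each nonbasic $j$. ∎

Shapiro [1] observed that the effects of raising and lowering a requirement are in general unequal, even in the steady state. Under the hypotheses of corollary 2, basic yields which generate $\mathbb Z^m$ remove this asymmetry in the limit.

His group test for a new activity does not carry over. For deterministic yields, it says that an activity may be ignored in the steady state if $\bar c_j+G(b-a_j)-G(b)\ge0$ for every $b$.

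Consider one row, unit activities of cost $2$, and an activity of cost $2$ which yields $1$ or $3$ with equal probability. Here $\pi=1$ and $G$ is constant. From any $b\ge1$, repeated use of the random activity enters $\{1,2,3\}$ and then misses $0$ with probability at least $\frac14$. On that event every policy needs a unit activity, so $G\ge\frac14$. Now add an activity with certain yield $1$ and cost $1.1$. It passes the test. Yet using it only when the requirement is $1$ or $2$ lowers the gap to at most $0.2$. With random yields, an activity can be valuable solely for its use in the last few steps.

Theorem 3 determines which exponents occur, but it does not give the exponent of every individual problem with $m\ge5$ and $3\le d<\infty$. We have not proved that the upper limit defining $\gamma$ is always a limit in that range. The problems $\mathcal P_\alpha$ show that any general formula must use more than the costs, means and supports of the activities.

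## REFERENCES

1) Shapiro, J.F., "Turnpike Theorems for Integer Programming Problems," Working Paper 350-68, Sloan School of Management, M.I.T. (1968).

2) Gomory, R.E., "On the Relation Between Integer and Noninteger Solutions to Linear Programs," Proceedings of the National Academy of Sciences, 53 (1965).

3) Strauch, R.E., "Negative Dynamic Programming," Annals of Mathematical Statistics, 37 (1966).

4) Derman, C., Lieberman, G.J., and Ross, S.M., "A Renewal Decision Problem," Management Science, 24 (1978).

5) Piunovskiy, A.B., "Turnpikes and Random Walk," arXiv:2102.09341 (2021).

6) Gallego, G., and van Ryzin, G., "A Multiproduct Dynamic Pricing Problem and Its Applications to Network Yield Management," Operations Research, 45 (1997).

7) Jasin, S., and Kumar, S., "A Re-Solving Heuristic with Bounded Revenue Loss for Network Revenue Management with Customer Choice," Mathematics of Operations Research, 37 (2012).

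8) Kumar, R., and Kleinberg, R., "Non-monotonic Resource Utilization in the Bandits with Knapsacks Problem," arXiv:2209.12013 (2022).

9) Bumpensanti, P., and Wang, H., "A Re-Solving Heuristic with Uniformly Bounded Loss for Network Revenue Management," Management Science, 66 (2020).

10) Vera, A., and Banerjee, S., "The Bayesian Prophet: A Low-Regret Framework for Online Decision Making," Management Science, 67 (2021).

11) Vera, A., Banerjee, S., and Gurvich, I., "Online Allocation and Pricing: Constant Regret via Bellman Inequalities," Operations Research, 69 (2021); arXiv:1906.06361.

12) Courcoubetis, C., and Weber, R., "Stability of On-Line Bin Packing with Random Arrivals and Long-Run-Average Constraints," Probability in the Engineering and Informational Sciences, 4 (1990).

13) Besbes, O., Kanoria, Y., and Kumar, A., "Dynamic Resource Allocation: Algorithmic Design Principles and Spectrum of Achievable Performances," Operations Research, 73 (2025).

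14) Zhang, J., "Online Resource Allocation with Continuous Random Consumption: Regret under Degeneracy," arXiv:2607.02196 (2026).

15) Burkholder, D.L., "Martingale Transforms," Annals of Mathematical Statistics, 37 (1966).

16) Sturm, J.F., "Error Bounds for Linear Matrix Inequalities," SIAM Journal on Optimization, 10 (2000).

17) Spitzer, F., "Some Theorems Concerning 2-Dimensional Brownian Motion," Transactions of the American Mathematical Society, 87 (1958).

18) Denisov, D., and Wachtel, V., "Random Walks in Cones," Annals of Probability, 43 (2015).

19) Menshikov, M., Popov, S., and Wade, A., Non-homogeneous Random Walks, Cambridge University Press (2016).

20) Gurel-Gurevich, O., Peres, Y., and Zeitouni, O., "Localization for Controlled Random Walks and Martingales," Electronic Communications in Probability, 19 (2014).
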